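# EX-ANTE ADMISSION WITHOUT SORTING: ONE COMPARISON PER DEVICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A controller must choose which of $M$ devices may contend for a single resource before it knows which will be active. The resource goes to the active admitted device that ranks highest in a hidden priority order. We determine how many pairwise priority comparisons are needed to earn a $1-\varepsilon$ fraction of the optimal reward. When $\varepsilon\gg M^{-1/2}\log^{3/2}M$, the answer is $(1-2\varepsilon+o(1))M$, so one comparison per device suffices even as the loss vanishes. Below $M^{-1/2}$, the answer is $M\log_2(1/(\varepsilon^2M))\pm O(M\log\log M)$, which reaches the cost of sorting at $\varepsilon=1/M$. Certifying the decision for every order consistent with the observations is more expensive: it takes $(1+o(1))M\log_2(1/\varepsilon)$ comparisons when $1/M\le\varepsilon\to0$. Finally, suppose the order is visible only through stochastic gates and activation probabilities are bounded below. Then $(1+o(1))M$ probing slots are necessary and sufficient for vanishing loss in all demand contexts simultaneously.

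## 1 INTRODUCTION

Many shared resources resolve contention by priority. When the controller can regulate admission but cannot change priorities, admitting a device has two effects. The device may fill an idle slot, and it may displace a more valuable device ranked below it. The balance between these effects depends on the priority order.

Anonymous (2027) study this problem when the order is hidden. Their first algorithm sorts the devices with a noisy comparator. Their second maintains a partial order and stops probing when a certificate shows that the unresolved relations cannot matter much. They ask how much of the order must be learned, and they identify favorable instances on which the second algorithm saves probes. In the worst case, however, both algorithms resolve $M\log_2M-O(M)$ or more relations by direct comparison, even for constant accuracy (Section 4).

Two things could explain this cost. The first is the problem itself, since the correct decision for one device depends on the arrangement of all devices below it. The second is the insistence on a certificate, which may require much more information than a good decision does. This leads to our question: *How many priority comparisons does it take to make a near-optimal admission decision, and how many more does it take to certify one?*

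The service rule is the random consideration set model (Manzini & Mariotti, 2014; Gallego & Li, 2024), and its oracle solves an optimal stopping problem. The two ends of the tradeoff are therefore known. A threshold earns half of the optimum without comparisons (Samuel-Cahn, 1984), and sorting earns all of it. To our knowledge, the tradeoff between these ends has not been determined. Appendix A discusses earlier work.

We make four contributions. *1)* We give a certificate for an order known up to tiers, whose error is a maximum over tiers rather than a sum over pairs. It yields an asymptotically optimal certifying algorithm. *2)* We design Sampled Sweep, which needs only $M+o(M)$ comparisons down to accuracy nearly $M^{-1/2}$. *3)* We prove lower bounds with matching leading constants on both sides of this transition, and for certification. *4)* We show that one probing slot per device is optimal under the original gated feedback.

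## 2 System Model and Problem Formulation

Device $i\in[M]$ has demand probability $p_i$, gate probability $\gamma_i\in(0,1)$, and mean reward $\theta_i\in[0,1]$. It is *active* with probability $a_i=p_i\gamma_i$, independently of the other devices. Under a priority order $\pi$, an admission set $A$ earns

$$F(A;\pi)=\sum_{i\in A}\theta_ia_i\prod_{j\in A:\,j\succ_\pi i}(1-a_j),\qquad V^\pi=\max_AF(A;\pi).$$

To isolate priority learning, we take $(a,\theta)$ as known, as in the lower bound of Anonymous (2027). Using rewards estimated to within $\eta$ adds at most $2\eta$ to any additive loss bound.

**Complexity Benchmark.** A *rule* adaptively asks comparisons "is $i\succ j$?", receives correct answers, and outputs a set $A$. It may be randomized.

- A rule is *$\varepsilon$-optimal* if $\mathbb E F(A;\pi)\ge(1-\varepsilon)V^\pi$ on every instance.
- A rule is *$\varepsilon$-certifying* if, almost surely, $F(A;\pi')\ge(1-\varepsilon)V^{\pi'}$ for every order $\pi'$ consistent with its answers.

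Let $Q(M,\varepsilon)$ and $Q^{\rm cert}(M,\varepsilon)$ be the respective minimum worst-case expected numbers of comparisons. Throughout, $M\ge4$ and $1/M\le\varepsilon\le1/2$. One comparison corresponds to one successful call of a priority comparator. Section 7 counts physical slots instead.

## 3 Oracle Values and Admission Loss

For the analysis only, label the devices $1,\dots,M$ from *lowest* to *highest* priority. The Bellman operator

$$\mathcal T_i(v)=v+a_i(\theta_i-v)_+$$

is nondecreasing and $1$-Lipschitz on $\mathbb R$. We allow a fictitious payment $s\ge0$ for an idle slot and define

$$v_1(s)=s,\qquad v_{i+1}(s)=\mathcal T_i(v_i(s)).$$

For $0\le i\le M$, let $\rho_i(A)=\prod_{j\in A,\,j>i}(1-a_j)$. The standard performance-difference identity (Kakade & Langford, 2002) takes the following form.

**Lemma 1.** *For every $A$ and $s$,*

$$v_{M+1}(s)-F(A;\pi)-s\rho_0(A)=\sum_{i\in A}\rho_i(A)a_i\big(v_i(s)-\theta_i\big)_++\sum_{i\notin A}\rho_i(A)a_i\big(\theta_i-v_i(s)\big)_+.$$

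Thus $V^\pi=v_{M+1}(0)$, and it is optimal to admit $i$ exactly when $\theta_i>v_i(0)$. Since $v_i(0)$ is nondecreasing in $i$, each reward has a priority cutoff. Once the cutoffs are located, one comparison decides each device. The difficulty lies in locating them.

## 4 Certified Priority Learning: A Tier-Splitting Baseline

Suppose the order is known up to consecutive tiers $L_1,\dots,L_K$, listed from lowest to highest. Set $c_0=0$.

- If $L_k=\{i\}$, set $c_k=\mathcal T_i(c_{k-1})$ and admit $i$ when $\theta_i>c_{k-1}$.
- If $|L_k|\ge2$, admit its members with $\theta_i>c_k$, where $c_k$ is the unique solution of

$$c_k=c_{k-1}+\sum_{i\in L_k}a_i(\theta_i-c_k)_+.\tag{1}$$

Let $W=\max_{k:|L_k|\ge2}(c_k-c_{k-1})$, with an empty maximum equal to zero.

**Theorem 1 (Tier certificate).** *For every order $\pi$ consistent with the tiers, the resulting set satisfies*

$$c_K\le F(A;\pi)\le V^\pi\le c_K+W.$$

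With one tier, this is Samuel-Cahn's threshold guarantee. Writing $\tau$ for the solution of $\tau=\sum_ia_i(\theta_i-\tau)_+$, it gives

$$\tau\le F(\{i:\theta_i>\tau\};\pi)\le V^\pi\le2\tau.\tag{2}$$

With many tiers, the theorem says that their errors do not accumulate. It therefore suffices to split each tier until its increment is small.

**Theorem 2 (Certified learning).** *For any $\kappa\ge1$, an expected $M\log_2(\kappa/\varepsilon)+O(M)$ comparisons suffice to find tiers that certify a $(1-\varepsilon)$-optimal set for every activation vector $a'$ with $a\le a'\le\kappa a$. In particular,*

$$Q^{\rm cert}(M,\varepsilon)\le M\log_2(1/\varepsilon)+O(M).$$

Taking $a_i=\underline p\gamma_i$ and $\kappa=1/\underline p$ covers all demand vectors in $[\underline p,1]^M$ with one set of comparisons.

For comparison, the certificate of Anonymous (2027) with known rewards is $B^{\rm ord}=\sum a_ia_j|\theta_i-\theta_j|$, summed over unresolved pairs. If $a_i=1/2$ and $\theta_i=i/M$, then $B^{\rm ord}\le\varepsilon$ leaves at most $4\varepsilon M$ unresolved pairs, and hence at most $2^{4\varepsilon M}$ consistent orders. Reaching that test on a uniformly random order takes at least $\log_2M!-4\varepsilon M$ comparisons in expectation.

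## 5 Priority Learning by Sampled Sweeps

Without a certificate, the cutoffs can be estimated from a sample. Sampled Sweep has three components, specified in Appendix C.

**Sampling.** Frequently active devices are always sampled. A rarely active device is sampled with small probability and reweighted. After rewards are rounded into classes, the sampled devices in each class enter a knockout tournament, at one comparison each. Every unsampled device spends its one comparison at the end, against its estimated cutoff.

**A Decreasing Idle Payment.** Sorting all the sampled devices that the oracle admits could be expensive. We instead decrease the idle payment $s$ and extract devices from the tournaments as they become worth admitting. After enough extractions, the admitted set almost never leaves the resource idle. The remaining payment is then irrelevant, and the algorithm stops.

**Tier Corrections.** Sampling alone gives accuracy of about $M^{-1/2}$. For smaller $\varepsilon$, we first partition the order into $K$ tiers and cancel the leading sampling error at the end of each tier. Up to logarithmic factors, the error becomes $(MK)^{-1/2}$. Thus about $1/(\varepsilon^2M)$ tiers suffice.

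## 6 Performance Analysis

**Theorem 3 (Sampled Sweep).** *We have*

$$Q(M,\varepsilon)\le M+O(\varepsilon^{-2}\log^3M).\tag{3}$$

*If $\varepsilon\le M^{-1/2}$, we also have*

$$Q(M,\varepsilon)\le M\log_2\frac1{\varepsilon^2M}+O(M\log\log M).\tag{4}$$

**Lower Bounds.** The first obstruction is a single useful device hidden among identical harmful ones.

**Theorem 4 (Linear lower bound).** $Q(M,\varepsilon)\ge(1-2\varepsilon)(M-1)-1$.

**Corollary 1.** *If $\varepsilon^2M/\log^3M\to\infty$, then $Q(M,\varepsilon)=(1-2\varepsilon)M+o(M)$.*

A superlinear bound cannot come from counting outputs, since there are only $2^M$ admission sets. We construct instances in which the decision for each of many marker devices depends on its precise rank. A successful rule must connect almost every device to a marker through comparisons between nearby devices. Its transcript then nearly encodes a coarse sorting.

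**Theorem 5 (Superlinear lower bounds).**

*(a) If $\Lambda=1/(\varepsilon^2M)\ge1$, then $Q(M,\varepsilon)\ge M\log_2\Lambda-O(M\log\log(4+\Lambda))$.*

*(b) If $\Lambda=1/\varepsilon$, then $Q^{\rm cert}(M,\varepsilon)\ge M\log_2\Lambda-O(M\log\log(4+\Lambda))$.*

*Both bounds hold even if only additive loss $\varepsilon$ is required.*

Part (b) applies to every certificate that is valid over all linear extensions of the learned partial order. No refinement of $B^{\rm ord}$ or $W$ can therefore match Sampled Sweep in the middle row of Table 1.

Table 1: Optimal numbers of comparisons. Entries without $\Theta$ are exact up to a factor $1+o(1)$.

| Accuracy | Deciding, $Q$ | Certifying, $Q^{\rm cert}$ |
|---|---|---|
| Fixed $\varepsilon\le1/4$ | $(1-2\varepsilon)M$ | $\Theta(M\log(1/\varepsilon))$ |
| $\varepsilon=M^{-\beta}$, $0<\beta<1/2$ | $M$ | $\beta M\log_2M$ |
| $\varepsilon=M^{-\beta}$, $1/2<\beta\le1$ | $(2\beta-1)M\log_2M$ | $\beta M\log_2M$ |

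## 7 Probing under Stochastic Gates

We now return to the physical feedback. In each slot, the controller admits any set and observes the admitted devices' demands and the served device. Demand probabilities may vary, subject to $a_{i,t}\ge\alpha>0$.

Suppose one relation can be resolved with error probability $\eta$ in at most $\chi\ln(2/\eta)$ expected slots. For gates bounded away from one, Theorem 9 of Anonymous (2027) gives $\chi=O(1/(\underline qI_{\min}))$. Here $\underline q$ bounds the co-demand probability from below, and $I_{\min}$ bounds the information per co-demand from below. Their guarantee for sorting is $O(\chi M\log^2M)$ slots at constant confidence.

**Theorem 6 (One slot per device).** *There is a procedure using*

$$M+1+O\Big(\frac{\chi}{\alpha\varepsilon}\log^3\frac2{\alpha\varepsilon}\Big)$$

*expected slots with the following property. With probability at least $1-\varepsilon$, it can subsequently output a set of additive loss at most $\varepsilon$ for every $a\in[\alpha,1)^M$.*

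*If $\alpha\le1/4$ and $\varepsilon<5/64$, every procedure with this property needs at least $(1-\varepsilon)(M-1)-1$ expected slots on some instance.*

The cost of the noisy comparator thus multiplies only a term independent of $M$.

## 8 Conclusion

Near-optimal admission needs one comparison per device until the required accuracy approaches $M^{-1/2}$. Beyond that point, each further bit of accuracy costs two comparisons per device, until the cost reaches that of sorting. Certification costs one comparison per device per bit from the start.

These results measure priority information with known rewards and are not regret bounds. Within a polylogarithmic factor of $\varepsilon=M^{-1/2}$, our bounds leave a gap between $\Omega(M)$ and $O(M\log\log M)$.

## A Related Work

**Admission and random consideration.** The gated model, the operator notation, and the idea of certifying a decision from a partial order come from Anonymous (2027). Gallego & Li (2024) solve the corresponding assortment problem for a known order. Berbeglia et al. (2021) show that its optimal values under different orders differ by at most a factor of two.

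**Stopping under an unknown order.** Ezra et al. (2023) show that the best deterministic order-unaware stopping rule guarantees a fraction $(\sqrt5-1)/2$ of the order-aware optimum. Their rules observe arrivals and adapt to them. Ours commit in advance but may pay for information about the order. Theorem 1 extends the threshold argument of Samuel-Cahn (1984), and Theorem 4 adapts the classical tight example for the prophet inequality.

**Comparison algorithms.** Giesen et al. (2009) show that approximating an order to footrule distance $\varepsilon M^2$ takes $\Theta(M\log(1/\varepsilon))$ comparisons for small $\varepsilon\ge1/M$, even with randomization. Theorem 3 shows that admission is cheaper. Sorting with noisy pairwise comparisons takes $\Theta(M\log M)$ queries at constant confidence (Feige et al., 1994). We borrow sampled pivots from Floyd & Rivest (1975) and tournament extraction from the classical selection literature (Knuth, 1998). Our tier correction is a control variate.

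## B Proofs for the Oracle and the Certified Baseline

We use the following consequence of Kaligosi et al. (2005).

**Multiple selection.** Given ranks that cut $M$ elements into $K$ consecutive intervals, an always-correct randomized algorithm finds the elements of those ranks and the induced partition with $M\log_2K+O(M)$ expected comparisons. In particular, a median split has linear expected cost.

If $\tau=0$, every admission set has value zero. We exclude this case from the upper-bound proofs.

### B.1 Proof of Lemma 1

Set $u_1=s$ and $u_{i+1}=u_i+a_i\mathbf 1_A(i)(\theta_i-u_i)$, so that $u_{M+1}=F(A;\pi)+s\rho_0(A)$. Then

$$v_{i+1}-u_{i+1}=(1-a_i\mathbf 1_A(i))(v_i-u_i)+a_i\big[(\theta_i-v_i)_+-\mathbf 1_A(i)(\theta_i-v_i)\big].$$

Unrolling this recursion proves the identity. □

### B.2 Proof of Theorem 1

We show by induction that, on the lowest $k$ tiers, $A$ earns at least $c_k$ and the oracle earns at most $c_k+W$. For a singleton tier, both steps follow from the admission rule and the monotonicity and Lipschitz property of $\mathcal T_i$.

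Let $|L_k|\ge2$, and let $\rho$ be the probability that no admitted member of $L_k$ is active. Within this subsystem, each admitted $i\in L_k$ is served with probability at least $\rho a_i$. Hence $A$ earns at least

$$(1-\rho)c_k+\rho\sum_{i\in L_k}a_i(\theta_i-c_k)_++\rho c_{k-1}=c_k.$$

In any order, the composition of the tier's operators is nondecreasing and maps $x$ to at most $x+\sum_{i\in L_k}a_i(\theta_i-x)_+$. Take $x=c_{k-1}+W\ge c_k$. The oracle then earns at most

$$c_{k-1}+W+\sum_{i\in L_k}a_i(\theta_i-c_k)_+=c_k+W.\qquad\square$$

### B.3 Proof of Theorem 2

Let $K_0=\lceil\kappa/\varepsilon\rceil$ and $\omega=\varepsilon\tau/\kappa$. If $K_0\ge M$, merge sort suffices. Otherwise, use the following procedure.

**Algorithm 1 (Tier Splitting).** Partition the order into $K_0$ tiers whose sizes differ by at most one. Process them from the bottom. If the current tier has at least two members and its increment in (1) exceeds $\omega$, split it at the median and process the two halves in order.

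*Cost.* Suppose a set $S$ is split with entering value $c$. Let $c^+$ be the value after all its pieces have been processed. Every threshold used within $S$ is at most $c^+$, so

$$c^+\ge c+\sum_{i\in S}a_i(\theta_i-c^+)_+.$$

Thus $c^+$ is at least the solution of (1) for $S$, which exceeds $c+\omega$.

Sets split at the same recursion depth are disjoint, and $c_K\le2\tau$ by Theorem 1 and (2). At most $2\tau/\omega\le2K_0$ sets are therefore split at each depth. A set split at depth $d$ has between $2$ and $\lceil M/(K_02^d)\rceil$ members, and hence at most $2M/(K_02^d)$ members. All split sets together have size at most $8M$, so the splits cost $O(M)$ expected comparisons.

*Accuracy.* Let $c'_k$ be the values computed from the final tiers under $a'$. Both update rules are nondecreasing in the activation probabilities and the entering value, so $c'_k\ge c_k$. For a nonsingleton tier,

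$$c'_k-c'_{k-1}=\sum_{i\in L_k}a'_i(\theta_i-c'_k)_+\le\kappa(c_k-c_{k-1})\le\varepsilon\tau.$$

The oracle value is nondecreasing in $a$, so under $a'$ it is at least $\tau$ for every order. Theorem 1 completes the proof. □

## C Implementation and Proofs for Sampled Sweep

We may assume that $M$ exceeds a sufficiently large constant.

### C.1 The Algorithm

Put $\delta=1/\lceil16/\varepsilon\rceil$. Rescale the rewards so that $\tau=1/2$, and hence $1/2\le V^\pi\le1$. Call a device *premium* if its rescaled reward exceeds $1$, and *ordinary* otherwise. Then

$$\sum_{i\text{ premium}}a_i\theta_i\le2\sum_ia_i(\theta_i-1/2)_+=1.\tag{5}$$

Round ordinary rewards down to multiples of $\delta$, which costs at most $\delta$ in the final loss. Ordinary devices of equal rounded reward form a *class*. There are at most $1/\delta+1$ classes. All values below refer to the rounded instance. By the Lipschitz property, $v_{M+1}(s)-s\le1$ for $s\ge0$.

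The algorithm has a sampling parameter $h$ and a tier size $n$. Write $\bar\theta_i=\max\{1,\theta_i\}$. Sample each device independently with probability $\mu_i=\min\{1,a_i\bar\theta_i/h\}$. Set $\tilde a_i=a_i/\mu_i$ if $i$ is sampled, and $\tilde a_i=0$ otherwise. Then

$$\mathbb E\tilde a_i=a_i,\qquad|\tilde a_i-a_i|\le h/\bar\theta_i,\qquad\operatorname{Var}(\tilde a_i)\le ha_i/\bar\theta_i.\tag{6}$$

For a payment $s$, define $x_1=s$. For $i<M$ in tier $L$, define

$$x_{i+1}=x_i+\tilde a_i(\theta_i-x_i)_+-\mathbf 1\{i=\max L\}\sum_{j\in L}(\tilde a_j-a_j)(\theta_j-b_L)_+,\tag{7}$$

where $b_L=x_{\min L}$. The last sum does not require the order within $L$. Let $y_i=\max_{j\le i}x_j$, and call $i$ *eligible* if $\theta_i\ge y_i-2\delta$. Finally, put

$$N=\big\lceil2h^{-1}\ln(1/\delta)+3(1/\delta+1)\log_2M\big\rceil.$$

**Algorithm 2 (Sampled Sweep).**

1. Partition the order into $K=\lceil M/n\rceil$ consecutive tiers of size $n$, with the last possibly smaller. Identify the top device of every tier but the last. This step is free if $n=M$.
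2. Draw the sample. In each class, run a knockout tournament to find its lowest sampled member, called the *head*.
3. Insert all heads and all sampled premium devices into a list sorted by priority.
4. For $s=1+3\delta,1+2\delta,\dots,0$, sweep upward through the list and the tier tops. Evaluate (7), omitting the term $\tilde a_i(\theta_i-x_i)_+$ for unlisted devices. On meeting an eligible head, *accept* it: keep it in the list, delete it from its tournament, and insert the new head, if any. Stop immediately when $N$ devices have been accepted in total.
5. Let $s^*$ be the payment of the last completed sweep. Output all devices eligible in that sweep, together with every ordinary device at or below an accepted member of its class.

No ordinary device is eligible in the first sweep, so $s^*$ exists.

**Lemma 2.** *The sampled ordinary devices in the output are exactly the accepted ones. Steps 2–5 use at most $M+O(N\log M)$ expected comparisons.*

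*Proof.* Each class is accepted in increasing priority order. After a completed sweep, every head is ineligible. Since the computed $y_i$ is nondecreasing, all higher classmates are ineligible too. This proves the first statement.

The computed $y_i$ changes only immediately above a listed device or a tier top, and the relative order of these devices is known. For an unsampled device, Step 5 therefore amounts to at most one comparison with a known cutoff. Sampled devices need no comparisons in Step 5. Building the tournaments costs at most one comparison per sampled device. These costs total at most $M$.

Each tournament deletion and binary insertion costs $O(\log M)$. By (5), the expected final length of the list is at most $N+1/\delta+1+1/h=O(N)$. □

### C.2 Accuracy of the Estimated Values

We use two parameter settings.

- **Setting I:** $n=M$ and $h=\delta^2/(160\ln M)$.
- **Setting II:** $h=(\ln M)^2/M$ and $n=\lfloor\delta^2/(1600h^2\ln M)\rfloor$, provided $\varepsilon\le M^{-1/2}$ and $n\ge1$.

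**Lemma 3.** *In either setting, with probability $1-O(M^{-3})$, recursion (7) satisfies $|x_i-v_i(s)|\le\delta$ for all $i\le M$ and all payments in Step 4.*

*Proof.* Fix $s$. For $i\in L$, set

$$\xi_i=(\tilde a_i-a_i)(\theta_i-x_i)_+,\qquad\zeta_i=(\tilde a_i-a_i)(\theta_i-b_L)_+.$$

Then $x_{i+1}=\mathcal T_i(x_i)+e_i$, where $e_i=\xi_i-\mathbf 1\{i=\max L\}\sum_{j\in L}\zeta_j$. Let $S_k=\sum_{i\le k}e_i$.

*Step 1: stability.* The errors $d_i=x_i-v_i(s)$ satisfy $d_{i+1}=\lambda_id_i+e_i$ for some $\lambda_i\in[0,1]$. Therefore

$$d_{i+1}-S_i=\lambda_i(d_i-S_{i-1})-(1-\lambda_i)S_{i-1}.$$

By induction, $|d_{i+1}-S_i|\le\max_{0\le j<i}|S_j|$, and so $|d_{i+1}|\le2\max_{j\le i}|S_j|$. It suffices to show that $|S_k|\le\delta/2$ for all $k<M$.

Reveal the sampling outcomes in increasing priority order. Let $G_i$ be the predictable event that $|S_j|\le\delta/2$ for all $j<i$. On $G_i$, we have $|d_j|\le\delta$ for all $j\le i$. In particular $x_i,b_L\ge-\delta$, and (6) gives $|\xi_i|,|\zeta_i|\le2h$.

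Both $\mathbf 1_{G_i}\xi_i$ and $\mathbf 1_{G_i}\zeta_i$ are martingale differences. Inserting these indicators changes no sum up to and including the first $k$ with $|S_k|>\delta/2$.

*Step 2: Setting I.* Here $S_k=\sum_{i\le k}\xi_i$ for $k<M$. On $G_i$, the conditional variance of $\xi_i$ is at most $2ha_i(\theta_i-x_i)_+$. If $k$ is the last index for which $G_k$ holds, then

$$\sum_{i\le k}a_i(\theta_i-x_i)_+=\mathcal T_k(x_k)-s-S_{k-1}\le1+\tfrac32\delta\le2.$$

The total conditional variance is thus at most $4h$.

Freedman's (1975) inequality states that a martingale starting at zero, with increments bounded by $R$ and total conditional variance at most $\sigma^2$, ever exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2\sigma^2+2Rz))$. Here it gives failure probability at most $2e^{-\delta^2/(40h)}=2M^{-4}$.

*Step 3: Setting II.* If $k$ lies in tier $L$, then

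$$S_k=\sum_{i\le k}(\xi_i-\zeta_i)+\mathbf 1\{k\ne\max L\}\sum_{i\in L,\,i\le k}\zeta_i.$$

Let $\Delta_L=v_{\max L+1}(s)-v_{\min L}(s)$, so that $\sum_L\Delta_L\le1$. On $G_i$, for $i\in L$,

$$|\xi_i-\zeta_i|\le h|x_i-b_L|\le h(\Delta_L+2\delta).$$

Because $M\delta^2\le1$, the squares of these deterministic bounds sum to at most $h^2(2n+8M\delta^2)\le10h^2n$. Within one tier, the squared bounds for $\zeta_i$ sum to at most $4h^2n$.

The maximal Azuma–Hoeffding inequality now shows that each of these $K+1$ martingales ever exceeds $\delta/4$ in absolute value with probability at most $2e^{-\delta^2/(320h^2n)}\le2M^{-5}$.

There are $O(M)$ payments and at most $M$ tiers. A union bound finishes both settings. □

### C.3 Proof of Theorem 3

For a lower segment $P$ of a class, let $Z_P$ count its sampled members. Since $\mathbb E2^{Z_P}\le\exp(\sum_P\mu_i)$, Markov's inequality gives

$$Z_P\le\frac2h\sum_{i\in P}a_i+3\log_2M\tag{8}$$

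with probability at least $1-M^{-3}$. There are at most $M$ nonempty lower segments in all. Work on the event that (8) holds for all of them and that the conclusion of Lemma 3 holds. It has probability $1-O(M^{-2})$.

**The Sweeps Are Exact.** Monotonicity of $v_i(s)$ gives $|y_i-v_i(s)|\le\delta$, and hence $y_i-2\delta\le x_i$. Suppose a sweep has computed (7) correctly up to an unlisted sampled device $i$. That device lies above an ineligible head of its class, so $\theta_i<y_i-2\delta\le x_i$. Its omitted term is zero. By induction, every computed value agrees with (7).

**The Loss Is Small.** Every device with $\theta_i>v_i(s^*)$ is eligible and is admitted. Conversely, each admitted $i$ has the same reward as some $j\ge i$ that was eligible at a payment $s\ge s^*-\delta$. Hence

$$\theta_i\ge v_j(s)-3\delta\ge v_i(s^*)-4\delta.$$

Since $\sum_{i\in A}\rho_i(A)a_i\le1$, Lemma 1 gives

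$$F(A;\pi)\ge v_{M+1}(0)-4\delta-s^*\rho_0(A).$$

If $s^*>0$, then $N$ devices were accepted. The output meets each class in a lower segment, so summing (8) over the classes yields $\sum_{i\in A}a_i\ge\ln(1/\delta)$. Thus $s^*\rho_0(A)\le2\delta$ in all cases.

Including rounding, the loss is at most $7\delta$, which is at most a $7\varepsilon/8$ fraction of the optimum. The failure probability is at most $\varepsilon/8$, so the rule is $\varepsilon$-optimal.

**Counting Comparisons.** In Setting I, $N=O(\varepsilon^{-2}\log^2M)$, and Lemma 2 proves (3).

In Setting II, $n\ge1$ implies $1/\delta=O(M/\log^{5/2}M)$, so $N\log M=O(M)$. Moreover, $K=O(\log^5M/(\varepsilon^2M))$. Multiple selection and Lemma 2 then prove (4).

If the formula in Setting II gives $n=0$, then $\log_2(1/(\varepsilon^2M))\ge\log_2M-O(\log\log M)$, and merge sort proves (4). □

## D Proofs of the Lower Bounds

### D.1 Proofs of Theorem 4 and Corollary 1

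Take one *rare* device with $(a,\theta)=(\eta,1)$ and $M-1$ *frequent* devices with $(a,\theta)=(1-\eta,\eta)$. Let $\pi_0$ put the rare device at the bottom. Obtain $\pi_j$ by moving frequent device $j$ below it.

Under $\pi_j$, admitting $j$ and the rare device earns $\eta+\eta(1-\eta)^2$. Let $B_j$ be the event that $j$ is the only frequent device in the output. Outside $B_j$, the output earns at most $\eta+\eta^2$: either it contains no frequent device, or the rare device is reached with probability at most $\eta$. Every $\varepsilon$-optimal rule therefore satisfies

$$\Pr_{\pi_j}(B_j)\ge1-2\varepsilon-O(\eta).$$

With the same random seed, the runs on $\pi_0$ and $\pi_j$ agree unless $j$ wins a comparison in the run on $\pi_0$. Each comparison has one winner, so

$$\sum_j\Pr_{\pi_j}(B_j)\le\mathbb E_{\pi_0}[\text{number of comparisons}]+1.\tag{9}$$

Letting $\eta\to0$ proves Theorem 4.

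For Corollary 1, put $\varepsilon'=\min\{\varepsilon,M^{-1/4}\}$. With probability $\lambda=(1-2\varepsilon)/(1-2\varepsilon')$, run Sampled Sweep at accuracy $\varepsilon'$. Otherwise, output the threshold set in (2). The relative loss is at most $\lambda\varepsilon'+(1-\lambda)/2=\varepsilon$. By (3), the expected cost is $(1-2\varepsilon)M+o(M)$. □

### D.2 Proof of Theorem 5

We may assume that $\Lambda$ exceeds a large constant. Since $V^\pi\le1$, it suffices to treat additive loss $\varepsilon$. Set

$$\ell=\lceil\log_2\Lambda\rceil,\qquad r=\lceil\varepsilon M\rceil\ell,\qquad m=\begin{cases}(r\ell)^2&\text{in (a)},\\16r&\text{in (b)},\end{cases}$$

$$K=\Big\lfloor\frac M{2m\ell+1}\Big\rfloor,\qquad n=\Big\lfloor\frac{M/K-1}2\Big\rfloor.$$

Then $n\ge m\ell$ and $M-3K\le2nK\le M-K$. Also, $K=\Theta(\Lambda/\ell^5)$ in (a) and $K=\Theta(\Lambda/\ell^2)$ in (b). In both cases,

$$\log_2\Lambda-O(\log\ell)\le\log_2K\le\ell.$$

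**Step 1: the hard instance.** Let $f(j)=1-(1-1/M)^j$. There are $2nK$ *counters*, each with $(a,\theta)=(1/M,1)$. There are $K$ *markers*, where marker $z_k$ has $a=1/(6K)$ and $\theta=f((2k-1)n)$. Any remaining devices have $a=0$ and fixed positions at the bottom.

Order the counters uniformly at random, and cut them into $K$ consecutive blocks of size $2n$. Draw independent uniform signs $\sigma_k\in\{-1,+1\}$. Insert $z_k$ into block $k$ with exactly $n+\sigma_kr$ of that block's counters below it.

On $\{0,\dots,M\}$, successive increments of $f$ lie in $[1/(eM),1/M]$. The continuation value above $j$ counters is at least $f(j)$, so each marker raises it by at most $r/(6KM)$. By the Lipschitz property, the continuation value below $z_k$ lies in

$$\big[f(j_k),\,f(j_k)+r/(6M)\big],\qquad j_k=(2k-1)n+\sigma_kr.$$

Since $1/e-1/6>1/5$, this value differs from the marker's reward by at least $r/(5M)$. The oracle admits $z_k$ exactly when $\sigma_k=-1$. Call the marker *wrong* if the rule decides otherwise.

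Under any admission set, every marker is reached with probability at least $5/(6e)>0.3$. By Lemma 1, each wrong marker contributes loss at least $r/(100KM)$. Consequently,

$$\#\{\text{wrong markers}\}\le\frac{100K}{\ell}\cdot\frac{V^\pi-F(A;\pi)}{\varepsilon}.\tag{10}$$

**Step 2: an urn representation.** Call a comparison *internal* if both devices lie in one block, counting its marker. Let $C_k$ be the set of counters joined to $z_k$ by a path of internal comparisons.

Fix $k$. Condition on the rule's seed, the partition into blocks, and the orders within all other blocks. Write $b=n+\sigma_kr$, and consider an urn of $2n$ balls, of which $b$ are labeled "below."

We claim that the run can be simulated without knowing $b$, by drawing one ball without replacement for each counter that joins $C_k$. In this simulation, the number of "below" balls drawn equals the number of members of $C_k$ below $z_k$.

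To prove the claim, track the components of the internal comparison graph of block $k$, together with the true order on each component. A reachable state occurs exactly when the hidden order induces those component orders. Suppose the marker's component has $u$ counters below it and $u'$ above it, and the other components are $D_1,D_2,\dots$. With $(x)_u$ denoting a falling factorial, the state has probability

$$\frac{(b)_u(2n-b)_{u'}}{(2n)_{u+u'}\,u!\,u'!}\prod_j\frac1{|D_j|!}.$$

Taking ratios gives the transition laws:

- A comparison within a component has a determined answer.
- Merging two components that avoid the marker interleaves them uniformly, independently of $b$.
- When a component of size $d$ merges with the marker's component, exactly $t$ of its members fall below the marker with probability

$$\binom dt\frac{(b-u)_t(2n-b-u')_{d-t}}{(2n-u-u')_d}.$$

In the last case, the compatible interleavings are equally likely given $t$. The displayed law is that of $d$ further draws from the urn, which proves the claim.

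**Step 3: almost every counter joins its marker.** Let $E_k$ be the event that $|C_k|\le2n-m$ at termination. We prove that

$$\sum_k\Pr(E_k)=O(K/\ell).\tag{11}$$

*Part (a).* Abort the simulation if it requests more than $2n-m$ balls. Its outcome is now "admit $z_k$," "reject $z_k$," or "abort." Let $U_b$ count the "below" balls in the first $2n-m$ draws. Given $U_b$, the law of the outcome does not depend on $b$.

The hypergeometric laws of $U_b$ and $U_{b+1}$ have a monotone likelihood ratio, so their total variation distance is attained on a half-line. Relabeling one ball couples them with $U_b\le U_{b+1}\le U_b+1$. Therefore

$$d_{\rm TV}(U_b,U_{b+1})\le\max_u\Pr(U_b=u).$$

For $|b-n|\le r$, put $p=b/(2n)\in[1/4,3/4]$. Stirling's formula gives

$$\Pr(U_b=u)=\frac{\Pr(\mathrm{Bin}(2n-m,p)=u)\,\Pr(\mathrm{Bin}(m,p)=b-u)}{\Pr(\mathrm{Bin}(2n,p)=b)}=O(m^{-1/2}).$$

The outcome laws under the two signs are thus at distance $O(r/\sqrt m)=O(1/\ell)$. A decision that is right for one sign is wrong for the other, so

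$$\Pr(E_k,\ z_k\text{ right})\le\Pr(E_k,\ z_k\text{ wrong})+O(1/\ell).$$

Removing the conditioning gives $\Pr(E_k)\le2\Pr(z_k\text{ wrong})+O(1/\ell)$. Taking expectations in (10) proves (11).

*Part (b).* Call block $k$ *open* if each sign is realized by some reordering of that block consistent with the answers. Open blocks can be reordered simultaneously, because this preserves every answer between blocks. We can therefore make all open markers wrong. The certificate and (10) imply that there are at most $100K/\ell$ open blocks.

Among the last $m=16r$ balls of the urn, the number of either kind has mean at least $4r$ and variance at most $4r$. By Chebyshev's inequality, both numbers are at least $2r$ except with probability $2/r\le2/\ell$.

If this happens and $E_k$ holds, the final state has $u,u'\le n-r$. Keep the counters outside $C_k$ in their true relative order. Put the first $n\pm r-u$ of them at the bottom of the block and the rest at the top. Both choices respect all answers, so the block is open. Thus $\Pr(E_k)\le\Pr(k\text{ open})+2/\ell$, which proves (11).

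In both parts, the expected number of counters outside $\bigcup_kC_k$ is at most

$$Km+2n\sum_k\Pr(E_k)=O(M/\ell).\tag{12}$$

**Step 4: encoding the blocks.** Let $\bar q$ be the expected number of comparisons. Let $X$ give the block of every counter, and let $Y$ be the string of answers. All entropies are in bits and are conditional on the rule's seed. We have

$$H(X)=\log_2\frac{(2nK)!}{((2n)!)^K}\ge2nK\log_2(K/e)\ge M\log_2K-O(M).$$

For each seed the answer strings are prefix-free, so $H(Y)\le\bar q$.

In each marker's component, choose a spanning tree rooted at the marker. For counter $i$, let $P_i$ indicate which of its comparisons joins it to its parent. Set $P_i=0$ if it belongs to no such tree. If $i$ takes part in $g_i$ comparisons, then $P_i$ has at most $1+g_i$ values given $Y$. Jensen's inequality yields

$$H(P\mid Y)\le\mathbb E\sum_i\log_2(1+g_i)\le M\log_2(1+2\bar q/M).$$

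Following parents identifies the block of every counter with $P_i\ne0$. By (12),

$$H(X\mid Y,P)\le O(M/\ell)\log_2K=O(M).$$

The chain rule now gives

$$\bar q+M\log_2(1+2\bar q/M)\ge M\log_2K-O(M).$$

If $\bar q\ge M\ell$, the theorem is immediate. Otherwise, the second term on the left is $O(M\log\ell)$, and $\bar q\ge M\log_2\Lambda-O(M\log\ell)$. □

## E Proof of Theorem 6

**The Procedure.** Round the rewards down to multiples of $\varepsilon/2$, forming $g\le2/\varepsilon+1$ classes. Put

$$N=\Big\lceil\frac1\alpha\ln\frac{2g}{\alpha\varepsilon}\Big\rceil,\qquad\nu=(1-\alpha)^N\le\frac{\alpha\varepsilon}{2g}.$$

While a class has more than $2N$ remaining members, admit exactly those members and discard the served device, if there is one. Then merge sort all survivors with the noisy comparator, using total error probability $\varepsilon/2$. For any later activation vector, output the oracle set for the survivors under the rounded rewards.

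**Cost.** With $k>2N$ members remaining, the next discard takes at most

$$\frac1{1-(1-\alpha)^k}\le1+2(1-\alpha)^k$$

expected slots. All discards together take at most $M+2g\nu/\alpha\le M+1$ expected slots. Sorting at most $2Ng$ survivors takes $O(\chi Ng\log^2(2Ng/\varepsilon))$ expected slots, which gives the stated bound.

**Accuracy.** With $k$ members remaining, the next discard can be among the lowest $N$ only if the highest $k-N$ are all inactive in the first slot of that stage. The probability that any class loses one of its lowest $N$ members is therefore at most

$$g\sum_{k>2N}(1-\alpha)^{k-N}\le g\nu/\alpha\le\varepsilon/2.$$

Suppose this does not happen and the sort is correct. Fix any $a\in[\alpha,1)^M$. Under the rounded rewards, let $v_i$ and $v'_i$ be the continuation values below $i$ with all devices and with survivors only.

A discarded device $i$ has $N$ surviving classmates below it. Each multiplies the shortfall $(\theta_i-v')_+$ by at most $1-\alpha$, so $v'_i\ge\theta_i-\nu$.

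It follows by induction that $v_i\le v'_i+\nu$. At a survivor, the step follows from monotonicity and the Lipschitz property. At a discarded device,

$$\mathcal T_i(v_i)\le\mathcal T_i(v'_i+\nu)=v'_i+\nu.$$

Including rounding, the loss is at most $\varepsilon/2+\nu\le\varepsilon$.

**Lower Bound.** Use the instance of Appendix D.1 with $\eta=1/4$, $p_i=1$, and $\gamma_i=a_i$. Under $\pi_j$, an output outside $B_j$ loses at least $\eta(1-\eta)^2-\eta^2=5/64$. Hence $\Pr_{\pi_j}(B_j)\ge1-\varepsilon$.

Couple the runs on $\pi_0$ and $\pi_j$ by using the same seed, gates, and reward noise. They agree until $j$ is served under $\pi_0$. At most one device is served per slot, so (9) holds with slots in place of comparisons. The expected number of slots under $\pi_0$ is therefore at least $(1-\varepsilon)(M-1)-1$. □
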